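\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\um}{\overline{\mathrm{mdim}}_M}
\newcommand{\lm}{\underline{\mathrm{mdim}}_M}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Cov}{Cov}
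\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[An uncertainty principle for mean dimension]{An uncertainty principle for the metric mean dimension of signals with values in a separated self-similar set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large the mean dimension of a signal can be if its values lie in a fractal and its spectrum has a gap. Let $K\subset\R$ be a self-similar set of dimension $s$ satisfying an exponential separation condition (the open set condition suffices). We prove that a stationary $K$-valued process whose spectral density vanishes on a set of measure $\beta$ has upper information dimension rate at most $\max(0,s-\beta)$. No independence, mixing or ergodicity is assumed. The estimate is uniform in the process, so the variational principle of Gutman and \'Spiewak gives the same bound for the metric mean dimension of band-limited $K$-valued sequences. It also follows that a summable filter whose frequency response is nonzero on a set of measure at least $s$ preserves the upper and lower metric mean dimensions of every subshift of $K^\Z$. Examples show that no smaller continuous function of $(s,\beta)$ is a valid bound. The main tool is an inverse theorem for the entropy of sums in $\R^n$ with constants independent of $n$.
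\end{abstract}

\maketitle

\section{Introduction}

\subsection{General background}

Gutman and \'Spiewak \cite{GS} expressed the metric mean dimension of Lindenstrauss and Weiss \cite{LW} through entropies of partitions of small diameter. They also showed that the corresponding invariant of a single ergodic measure on $[0,1]^\Z$, its mean R\'enyi information dimension, is the information dimension rate of Geiger and Koch \cite{GK}. The upper rate $\overline d(X)$ of a stationary process $X$ obeys two bounds of different kinds. It is at most the upper box dimension of the set $K$ of values of $X$. It is also at most the bandwidth $\bw(X)$, the measure of the set where the spectral density of $X$ is positive.

This paper asks how the two bounds interact. Suppose, for instance, that $X$ takes values in the middle-third Cantor set and occupies one third of the frequencies. Can it have positive dimension? The sampling theorem suggests one free sample in three, and hence dimension $\frac13\dim K$. We show that the dimension is zero. For self-similar sets $K$ which are separated in the sense of Definition \ref{def:sep}, the two codimensions add up:
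\begin{equation}\label{eq:main}
\overline d(X)\le \max\big(0,\ \dim K+\bw(X)-1\big).
\end{equation}

In Section \ref{sec:up} we state a uniform version of \eqref{eq:main}, derive its consequences for metric mean dimension and for linear filters, and reduce it to a bound on slices of $K^n$. In Section \ref{sec:inv} we prove an inverse theorem for entropy whose constants do not depend on the dimension. In Section \ref{sec:slice} we use it to bound the slices. In Section \ref{sec:sharp} we give examples which come arbitrarily close to equality in \eqref{eq:main}.

\subsection{Information dimension rate and bandwidth}

Logarithms are natural and $x_+=\max(0,x)$. We write $|\cdot|$ both for the Euclidean norm and for Lebesgue measure on $\T=\R/\Z$. A \emph{process} is a real, strictly stationary sequence $X=(X_i)_{i\in\Z}$ with $\E X_0^2<\infty$. We put $X_{[n]}=(X_1,\dots,X_n)$.

\begin{defn}
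Let $h_t(X)$ be the entropy rate of $(\lfloor e^tX_i\rfloor)_{i\in\Z}$. The upper and lower \emph{information dimension rates} of $X$ are
\[\overline d(X)=\limsup_{t\to\infty}\frac{h_t(X)}t,\qquad \underline d(X)=\liminf_{t\to\infty}\frac{h_t(X)}t.\]
The \emph{spectral measure} $\nu_X$ is given by $\E X_0X_j=\int e^{2\pi ij\theta}d\nu_X(\theta)$. The \emph{bandwidth} of $X$ is $\bw(X)=|\{\nu_X'>0\}|$, where $\nu'$ denotes the density of the absolutely continuous part of $\nu$.
\end{defn}

\begin{thm}[\cite{GK}]\label{thm:GK}
Every process satisfies $\overline d(X)\le\bw(X)$, with equality for Gaussian processes.
\end{thm}

A bounded Borel function $\psi$ on $\T$ with $\psi(-\theta)=\overline{\psi(\theta)}$ defines, by the spectral theorem, a filtered process $\psi X$ with spectral measure $|\psi|^2\nu_X$. If $\psi=\hat a$ for a real sequence $a\in\ell^1(\Z)$, then $\psi X=a*X$. We will use Szeg\H o's theorem in the following form, where $T_n(\nu)$ is the $n\times n$ Toeplitz matrix of Fourier coefficients of $\nu$.

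\begin{thm}[see \cite{GSz}]\label{thm:szego}
For a finite positive measure $\nu$ on $\T$,
\[\lim_{n\to\infty}\big(\det T_n(\nu)\big)^{1/n}=\inf_p\int|p|^2d\nu=\exp\int_\T\log\nu'(\theta)\,d\theta,\]
where $p$ ranges over monic polynomials in $e^{2\pi i\theta}$.
\end{thm}

\subsection{The variational principle}

A \emph{subshift} is a compact shift-invariant set $\mS\subset\R^\Z$, with the metric $\rho(x,y)=\sum_i2^{-|i|}|x_i-y_i|$. Let $S(\varepsilon)$ be the exponential growth rate in $n$ of the $\varepsilon$-covering number of $\mS$ in the metric $\max_{0\le k<n}\rho(\sigma^kx,\sigma^ky)$, where $\sigma$ is the shift. The \emph{metric mean dimensions} $\um(\mS)$ and $\lm(\mS)$ are the upper and lower limits of $S(\varepsilon)/\log\frac1\varepsilon$ as $\varepsilon\to0$. By \cite[Theorem 3.1 and Remark 3.6]{GS}, these limits do not change if $S(\varepsilon)$ is replaced by $\sup_\mu\inf_{\diam\mP\le\varepsilon}h_\mu(\mP)$. Here $\mP$ ranges over Borel partitions, and $\mu$ over invariant measures or just over ergodic ones.

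If $X$ has law $\mu$, then
\[\inf_{\diam\mP\le4e^{-t}}h_\mu(\mP)\le h_t(X)\le\inf_{\diam\mP\le e^{-t}}h_\mu(\mP)+\log2 .\]
Indeed, a long enough two-sided block of the symbols $\lfloor e^tx_i\rfloor$ defines a partition of diameter at most $4e^{-t}$, and $\lfloor e^tx_0\rfloor$ takes at most two values on a set of diameter at most $e^{-t}$. Thus $\overline d$ and $\underline d$ are the mean R\'enyi information dimensions of $\mu$ (see \cite[Proposition 4.2]{GS} for ergodic $\mu$ and \cite{Y} in general), and the variational principle takes the form
\begin{equation}\label{eq:vp}
\um(\mS)=\limsup_{t\to\infty}\frac1t\sup_Xh_t(X),\qquad \lm(\mS)=\liminf_{t\to\infty}\frac1t\sup_Xh_t(X).
\end{equation}
The suprema are over all processes, or all ergodic processes, with paths in $\mS$. They are taken before the limit, so we need estimates which are uniform in $X$.

\subsection{Self-similar sets and their slices}

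Consider finitely many, and at least two, maps $\varphi_j(x)=r_jx+c_j$ of $\R$ with $0<|r_j|<1$. For a finite word $w$, let $\varphi_w$ be the corresponding composition and $r_w$ its ratio. The similarity dimension $s$ is defined by $\sum_j|r_j|^s=1$.

\begin{defn}\label{def:sep}
The attractor $K$ of these maps is a \emph{separated self-similar set of dimension $s$} if $s\le1$ and there is $c>0$ such that
\[|\varphi_w(0)-\varphi_{w'}(0)|\ge c^{\,\mathrm{length}(w)+\mathrm{length}(w')}\quad\text{whenever }w\ne w'\text{ and }r_w=r_{w'}.\]
\end{defn}

This is Hochman's exponential separation, required at all lengths. It implies that the Hausdorff and box dimensions of $K$ equal $s$ \cite{H14}. It holds under the open set condition, since $\varphi_w$ and $\varphi_{w'}$ then map the open set to disjoint translates of one another. By Liouville's inequality it also holds when all parameters are algebraic and the maps $\varphi_w$ are distinct.

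For a finite set of values, Borichev, Sodin and Weiss \cite{BSW} proved that a spectral gap forces periodicity. For infinite $K$ we know of no earlier bound that combines the two constraints. The effect of linear filters on information dimension has been studied for Gaussian inputs \cite{GK} and for rational filters with independent inputs \cite{CRA}.

In finite dimensions, bounds of the form \eqref{eq:main} are the subject of Furstenberg's intersection conjecture, proved by Shmerkin \cite{Sh} and Wu \cite{Wu}. Corso and Shmerkin \cite{CS} obtained versions in $\R^n$. In those results $n$ is fixed and the scale tends to zero. Mean dimension takes the limits in the opposite order, so they do not apply here. Neither does Hochman's inverse theorem in $\R^n$ \cite{H15}, whose constants depend on $n$.

Our proof follows the plan of \cite{H14,Sh}: in a nearly extremal configuration, a convolution fails to increase entropy, and an inverse theorem then produces structure. Three ingredients adapt this plan to $n\to\infty$. The first is the dimension-free Theorem \ref{thm:inv}. The second is an extremal problem in which the projection is allowed to vary. The third is Lemma \ref{lem:predict}, which develops the use of Szeg\H o prediction in \cite{BSW} and takes the place of an irrationality assumption on the direction of the slices.

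\section{The uncertainty principle}\label{sec:up}

Our main result compares a $K$-valued process with any process that agrees with it on a set of frequencies.

\begin{thm}\label{thm:main}
Let $K$ be a separated self-similar set of dimension $s$, let $\beta\in[0,1]$ and $\delta>0$. There is $t_0=t_0(K,\beta,\delta)$ with the following property. If $X,Y$ are jointly stationary processes, $X$ takes values in $K$ and $\bw(X-Y)\le1-\beta$, then
\[h_t(X)\le h_t(Y)+\big((s-\beta)_++\delta\big)t\qquad\text{for all }t\ge t_0 .\]
\end{thm}

For a closed symmetric set $E\subset\T$, let $\mS_{K,E}$ consist of those $x\in K^\Z$ for which $a*x=0$ whenever $\hat a$ is smooth and supported off $E$. This is the subshift of $K$-valued sequences with spectrum in $E$. A $K$-valued process has its paths in $\mS_{K,E}$ if and only if its spectral measure is carried by $E$. Taking $Y=0$ in Theorem \ref{thm:main} and using \eqref{eq:vp} gives the following.

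\begin{cor}\label{cor:up}
Let $K$ be a separated self-similar set of dimension $s$. Every $K$-valued process satisfies $\overline d(X)\le(s+\bw(X)-1)_+$. If every ergodic process with paths in a subshift $\mS\subset K^\Z$ has bandwidth at most $b\le 1$, then $\um(\mS)\le(s+b-1)_+$. In particular
\[\um(\mS_{K,E})\le(s+|E|-1)_+ .\]
\end{cor}

\begin{cor}\label{cor:filter}
Let $K$ be a separated self-similar set of dimension $s$. Let $a\in\ell^1(\Z)$ be real and put $\beta=|\{\hat a\ne0\}|$. For every $K$-valued process $X$ and every nonempty subshift $\mS\subset K^\Z$,
\[0\le\overline d(X)-\overline d(a*X)\le(s-\beta)_+,\qquad 0\le\um(\mS)-\um(a*\mS)\le(s-\beta)_+ .\]
The same holds for $\underline d$ and $\lm$. In particular, if $\beta\ge s$, the filter preserves all these dimensions.
\end{cor}

\begin{rem}
These statements also hold when $K\subset[0,1]$ is closed and invariant under $x\mapsto px\bmod1$ for an integer $p\ge2$, with $s$ its box dimension. Indeed, the $p$-adic intervals of generation $m$ which meet $K$ generate a self-similar set containing $K$. It satisfies the open set condition, and its dimension tends to $s$ as $m\to\infty$.
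\end{rem}

We will measure entropy through a Gaussian channel, as in \cite{WV}. All random vectors have finite second moment. The letters $N$ and $G$ denote standard Gaussian vectors, independent of each other and of all variables introduced before them. For a random vector $Z$ in $\R^n$ put $\var Z=\E|Z-\E Z|^2$ and
\[H_t(Z)=I(Z;e^tZ+N),\qquad M_t(Z)=e^{2t}\,\E\Cov(Z\mid e^tZ+N).\]
Up to an additive constant, $H_t(Z)$ is the differential entropy of $e^tZ+N$. We write $H_t(Z\mid\omega)$ for the average of $H_t$ over the conditional laws of $Z$ given $\omega$. Without a subscript, $H$ is Shannon entropy.

We recall the inequality for parallel channels. If $V_1,\dots,V_r$ are independent of each other and of $(U_1,\dots,U_r)$, then, whatever the joint law of the $U_j$,
\begin{equation}\label{eq:parallel}
I\Big(\sum_jU_j;\sum_j(U_j+V_j)\Big)\le I\big((U_j)_j;(U_j+V_j)_j\big)\le\sum_jI(U_j;U_j+V_j).
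\end{equation}

\begin{lem}\label{lem:calc}
The following hold, with an absolute constant $C$.
\begin{enumerate}[(a)]
\item $0\le M_t(Z)\le\mathrm{Id}$ and $\frac d{dt}H_t(Z)=\tr M_t(Z)\in[0,n]$.
\item $H_t(Z)-H_t(Z\mid\omega)=I(\omega;e^tZ+N)$ is nonnegative and nondecreasing in $t$. If $B$ is independent of $Z$, then $H_t(Z+B)-H_t(Z)=I(B;e^t(Z+B)+N)\ge0$. This quantity does not increase when a further independent summand is added to $Z$.
\item $H_t(AZ)\le H_t(Z)$ for every matrix $A$ with $\|A\|\le1$.
\item $H_t(Z)\le\frac n2\log(1+e^{2t}\var Z/n)$, and $|H_t(Z)-H_t(Z')|\le n+e^{2t}\E|Z-Z'|^2$.
\item If $z$ takes values in $\Z^n$, then $|H_t(Z)-H(z)|\le Cn+\E|e^tZ-z|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The derivative in (a) is the formula of Guo, Shamai and Verd\'u \cite{GSV}. The bound on $M_t$ follows by estimating $Z$ by $Z+e^{-t}N$. Parts (b) and (c) follow from the chain rule and the data processing inequality.

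The first bound in (d) is the maximum entropy property of Gaussians. For the second, put $\kappa=\frac12\log2$ and split the noise into two independent halves. By \eqref{eq:parallel}, $H_t(Z')\le H_{t+\kappa}(Z)+H_{t+\kappa}(Z'-Z)$, and we apply (a) and the first bound. Finally, $z=\lfloor z+N\rfloor-\lfloor N\rfloor$ gives $0\le H(z)-H_0(z)\le H(\lfloor N\rfloor)\le Cn$, so (e) follows from (d).
\end{proof}

The only property of a frequency band that we use is that no coordinate of a band-limited signal can be predicted too well from noisy earlier coordinates.

\begin{defn}
Fix $\beta\in(0,1]$. An orthogonal projection $P$ of $\R^n$ is \emph{$\tau$-admissible} if
\[|p-Pp|^2+e^{-2t}|p|^2\ge\tfrac13e^{-2\beta t}\]
for all $t\in[0,\tau]$ and all $p\in\R^n$ whose last nonzero coordinate equals $1$.
\end{defn}

The zero projection is $\tau$-admissible. If $P$ is $\tau$-admissible, then so is the projection onto any subspace of its range. The next theorem is proved in Section \ref{sec:slice}.

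\begin{thm}\label{thm:slice}
Let $K$ be a separated self-similar set of dimension $s$, let $\beta\in(0,1]$ and $\delta>0$. For every sufficiently large $t$ there is $\tau\ge t$ such that
\[H_t(X)-H_t(PX)\le t\big(n\max(s,\beta)-\rk P+\delta n\big)\]
for every $n$, every $\tau$-admissible projection $P$ of $\R^n$ and every random vector $X$ in $K^n$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The case $\beta=0$ holds because $K$ can be covered by $O(e^{st})$ intervals of length $e^{-t}$. Let $\beta>0$ and take $t,\tau$ as in Theorem \ref{thm:slice}. Choose a symmetric Borel set $E$ of measure $1-\beta$ outside which $\nu'_{X-Y}=0$ almost everywhere, and put $\nu=\nu_{X-Y}+1_E\,d\theta$. Let $P_n$ be the spectral projection of $T_n(\nu)$ for the interval $[0,e^{-2\tau}]$.

We check that $P_n$ is $\tau$-admissible. If the last nonzero coordinate of $p$ is $1$ and $0\le u\le\tau$, then Theorem \ref{thm:szego} gives
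\begin{align*}
e^{-2\beta u}\le\int|\hat p|^2(1_E+e^{-2u})\,d\theta&\le2|p-P_np|^2+2\langle T_n(\nu)P_np,P_np\rangle+e^{-2u}|p|^2\\
&\le2|p-P_np|^2+3e^{-2u}|p|^2 .
\end{align*}

Next, let $\ell_1,\dots,\ell_n$ be the eigenvalues of $T_n(\nu)$. For $x>0$, Theorem \ref{thm:szego} gives
\[\lim_{n\to\infty}\frac1n\sum_i\log\frac{\ell_i+2x}{\ell_i+x}=\int\log\frac{\nu'+2x}{\nu'+x}\,d\theta\ge\beta\log2 .\]
Each term of the sum is at most $\log2$, and is at most $xe^{2\tau}$ if $\ell_i>e^{-2\tau}$. Letting $x\to0$ shows that $\liminf_n\rk P_n/n\ge\beta$.

Finally, $\E|P_n(X-Y)_{[n]}|^2\le\tr(P_nT_n(\nu))\le ne^{-2\tau}$. By Lemma \ref{lem:calc}(c),(d) we get $H_t(P_nX_{[n]})\le H_t(Y_{[n]})+2n$. Apply Theorem \ref{thm:slice} to $X_{[n]}$, divide by $n$ and use Lemma \ref{lem:calc}(e). In the limit, $h_t(X)\le h_t(Y)+((s-\beta)_++\delta)t+C$ with $C$ absolute. As $\delta$ is arbitrary, this proves the theorem.
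\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:filter}]
For continuous $\psi$ and any process $X$ we have
\begin{equation}\label{eq:filter}
h_t(\psi X)\le h_t(X)+C+(\log\|\psi\|_\infty)_+ .
\end{equation}
To see this, choose a Fej\'er mean $\psi_1$ of $\psi$ with $\E|(\psi X-\psi_1X)_0|^2\le e^{-2t}$. A block of $\psi_1X$ of length $n$ is the image of a block of $X$ of length $n+O(1)$ under a matrix of norm at most $\|\psi\|_\infty$, so Lemma \ref{lem:calc} gives \eqref{eq:filter}. In particular $h_t(a*X)\le h_t(X)+O(1)$, uniformly in $X$.

For $c>0$ put $\beta_c=|\{|\hat a|\ge c\}|$, $\psi=\overline{\hat a}/\max(|\hat a|^2,c^2)$ and $Y=\psi(a*X)$. Then $\bw(X-Y)\le1-\beta_c$. Theorem \ref{thm:main} and \eqref{eq:filter} give $h_t(X)\le h_t(a*X)+(s-\beta_c)_+t+o(t)$, uniformly in $K$-valued $X$. Since $\beta_c\to\beta$ as $c\to0$, the claims for processes follow. Every invariant measure on $a*\mS$ is the image of one on $\mS$, so the claims for subshifts follow from \eqref{eq:vp}.
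\end{proof}

\begin{problem}
Does Corollary \ref{cor:up} hold for every compact $K\subset\R$, with $s$ the Assouad dimension of $K$?
\end{problem}

\section{A dimension-free inverse theorem}\label{sec:inv}

Fix $\eta\in(0,1)$ and an integer $R\ge8$, and put $L=\log R$. For a random vector $Z$ and a subspace $V$ of $\R^n$ define
\[\sat_u(Z,V)=\sup_Q\Big\{\eta L\rk Q-\big(H_{u+L}(Z+e^{-u}QG)-H_{u+L}(Z)\big)\Big\},\]
where $Q$ ranges over orthogonal projections onto subspaces of $V$. This is a lower semicontinuous function of $u$. It is large when, between the scales $e^{-u}$ and $e^{-u-L}$, the law of $Z$ is already spread out along a large subspace. The following theorem is modelled on Hochman's inverse theorem \cite{H15}.

\begin{thm}\label{thm:inv}
There are an absolute constant $C$ and a constant $C_L$ depending only on $L$ with the following property. Let $Z,B$ be independent random vectors in $\R^n$, with $B$ taking values in $V$. Let $T\ge0$ and $\Delta=H_T(Z+B)-H_T(Z)$. Then
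\[\frac1L\int_0^T\sat_u(Z,V)\,du\ \ge\ \frac\eta2\big(H_T(B)-H_0(B)\big)-C\frac{\log L}L\,nT-C_L(n+\Delta).\]
\end{thm}

Hochman's proof applies the central limit theorem to sums of independent copies of local pieces of $B$, and the number of summands needed depends on $n$. We use dependent copies instead. The construction combines resampling from a Gaussian observation, familiar from stochastic localization \cite{E}, with averaging as in Maurey's empirical method.

\begin{lem}\label{lem:couple}
Let $\E U=0$, $M=M_0(U)$ and $r=R^4$. There are random vectors $U_1^*,\dots,U_r^*$, each distributed as $U$, and a standard Gaussian vector $G$ on the same probability space such that
\[\E\Big|R^{-2}\sum_{j=1}^rU_j^*-RMG\Big|^2\le2\var U .\]
\end{lem}

\begin{proof}
Take copies $U_j$ of $U$ and standard Gaussian vectors $G,N_j$, all independent. Put
\[O_j=U_j+R^{-1}G+\sqrt{1-R^{-2}}\,N_j .\]
Using fresh randomness for each $j$, draw $U_j^*$ from the conditional law of $U$ given $U+N=O_j$. As $O_j$ is distributed as $O=U+N$, each $U_j^*$ is distributed as $U$.

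Let $f(O)=\E(U\mid O)$ and $g(x)=\E f(U+x)$. Expand $g=\sum_kg_k$ into Hermite components of degree $k$. Then $g_0=0$ and $\sum_k\E|g_k(G)|^2\le\var U$. Since $U$ is independent of $N=O-U$, and $f(O)-U$ is orthogonal to functions of $O$,
\[\E\,g(N)N^{\mathsf T}=\E\,(f(O)-U)(O-U)^{\mathsf T}=\E\,(f(O)-U)(f(O)-U)^{\mathsf T}=M .\]
So $g_1(x)=Mx$. Given $G$, the $U_j^*$ are independent, and by Mehler's formula each has mean $\sum_kR^{-k}g_k(G)$. Therefore
\[\E\Big|\sum_jU_j^*-rR^{-1}MG\Big|^2\le r\var U+r^2R^{-4}\var U=2R^4\var U .\qedhere\]
\end{proof}

The next lemma shows that near invariance under $U$ passes to sums of dependent copies of $U$. For independent copies this is the Kaimanovich--Vershik inequality \cite{KV}; see also \cite{KM}.

\begin{lem}\label{lem:local}
Let $Z,U$ be independent, $M=M_0(U)$ and $D=I(U;Z+U+N)$. Then
\[H_0(R^{-2}Z+RMG)-H_0(R^{-2}Z)\le3(n+\var U)+R^{12}D .\]
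\end{lem}

\begin{proof}
We may assume $\E U=0$. Put $v=\var U$, $r=R^4$ and $m=r^2$. Take the coupling of Lemma \ref{lem:couple} independent of $Z$ and put $W=\sum_jU_j^*$. Let $S_j$ be a sum of $j$ further independent copies of $U$.

By Lemma \ref{lem:calc}(b), the differences $H_0(S_{j+1})-H_0(S_j)=I(U;U+S_j+N)$ do not increase with $j$. Using Lemma \ref{lem:calc}(d) and $\log(1+x)\le\sqrt x$, we get
\[I(U;U+S_m+N)\le\frac{H_0(S_m)}m\le\frac n{2m}\log\Big(1+\frac{mv}n\Big)\le\frac{\sqrt{nv}}{2r}.\]
The vector $S_{rm}+R^2N$ is distributed as a sum of $r$ independent copies of $S_m+N$. So \eqref{eq:parallel} gives $I(W;W+S_{rm}+R^2N)\le\frac12\sqrt{nv}$. By Lemma \ref{lem:calc}(b) again,
\begin{align*}
H_{-2L}(Z+W)\le H_{-2L}(Z+S_{rm}+W)&\le H_{-2L}(Z+S_{rm})+\tfrac12\sqrt{nv}\\
&\le H_{-2L}(Z)+rmD+\tfrac12\sqrt{nv}.
\end{align*}
Here $rm=R^{12}$ and $H_{-2L}(\,\cdot\,)=H_0(R^{-2}\,\cdot\,)$. By Lemmas \ref{lem:couple} and \ref{lem:calc}(d), replacing $R^{-2}W$ with $RMG$ changes the left side by at most $n+2v$.
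\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
Let $B_t$ be $B$ plus an independent Brownian motion evaluated at time $e^{-2t}$. Then $B\to B_{t'}\to B_t$ is a Markov chain for $t\le t'$. Put $O_t=e^t(Z+B)+N$ and $\psi(t)=I(B;O_t\mid B_t)$.

Fix $u$ and let $t=u+3L$. Condition on a value of $B_t$, let $U$ have the conditional law of $e^tB$, and apply Lemma \ref{lem:local} to $e^tZ$ and $U$. This gives
\[H_{u+L}(Z+e^{-u}MG)-H_{u+L}(Z)\le3(n+\var U)+R^{12}D .\]
Let $Q$ be the spectral projection of $M$ for $[1/L,1]$. Its range lies in $V$, its rank is at least $\tr M-n/L$, and $Q\le L^2M^2$. Increasing the covariance of a Gaussian vector amounts to adding an independent one, so Lemma \ref{lem:calc}(a),(b) yields
\begin{align*}
H_{u+L}(Z+e^{-u}QG)&\le H_{u+L}(Z+e^{-u}LMG)\\
&\le H_{u+L}(Z+e^{-u}MG)+H_L(LMG)-H_L(MG)\\
&\le H_{u+L}(Z+e^{-u}MG)+n\log L .
\end{align*}

Now average over $B_t$. The mean of $\var U$ is $\tr M_t(B)\le n$, and the mean of $D$ is $\psi(t)$. Two independent Gaussian observations of $B$ with the same noise variance are equivalent to one with half that variance. Hence the mean of $M$ is $\frac12M_{t+\kappa}(B)$, where $\kappa=\frac12\log2$. We obtain
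\begin{equation}\label{eq:sat}
\sat_u(Z,V)\ge\frac{\eta L}2\tr M_{u+3L+\kappa}(B)-(7+\log L)n-R^{12}\psi(u+3L).
\end{equation}
By Lemma \ref{lem:calc}(a), the integral of the trace over $u\in[0,T]$ is at least $H_T(B)-H_0(B)-4Ln$.

It remains to integrate $\psi$. The function $\chi(t)=I(B_t;O_{T+3L})$ is nondecreasing, and
\[0\le\chi(t)\le H_{T+3L}(Z+B)-H_{T+3L}(Z)\le\Delta+3Ln .\]
For $t\le T+3L$, the chain rule, data processing and Lemma \ref{lem:calc}(d) give
\begin{align*}
\psi(t)&=I(B_{t+6L};O_t\mid B_t)+I(B;O_t\mid B_{t+6L})\\
&\le I(B_{t+6L};O_{T+3L}\mid B_t)+H_t(B\mid B_{t+6L})\le\chi(t+6L)-\chi(t)+nR^{-12}.
\end{align*}
Thus $\int_0^T\psi(u+3L)\,du\le6L(\Delta+3Ln)+nTR^{-12}$. Integrating \eqref{eq:sat} completes the proof.
\end{proof}

In our application the two summands will be only approximately independent. We restore independence with an asymmetric Balog--Szemer\'edi--Gowers lemma for entropy. It combines the iteration used for sets in \cite[Section 2.6]{TV} with Tao's entropic argument \cite{T}, in the form given in \cite[Appendix A]{GGMT}.

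\begin{lem}\label{lem:bsg}
Let $y,z$ be finitely valued random variables in an abelian group and let $J\in\N$. Put
\[\mE=I(y;z)+I(y;y+z),\qquad\Theta=4H(z)/J+5\cdot2^J\mE .\]
Then $z$ can be coupled with finitely valued variables $\omega,b$ such that $b$ and $z$ are conditionally independent given $\omega$, every value of $b$ is a difference of two values of $z$, and
\[I(\omega;z)\le\Theta,\qquad H(z+b\mid\omega)-H(z\mid\omega)\le\Theta,\qquad H(b\mid\omega)\ge H(y)-\Theta .\]
\end{lem}

\begin{proof}
For a variable $a$ coupled with $z$, write $m=z+a$ and $e(a)=I(a;z)+I(a;m)$. Let $(z',a')$ be a conditionally independent copy of $(z,a)$ given $m$, and put $a^+=a-a'=z'-z$. Conditional independence gives
\begin{equation}\label{eq:ci}
I(a;a')\le I(a;m)\le e(a),\qquad I(a,a';m)\le2I(a;m).
\end{equation}
Since $H(m)-I(a;m)=H(z)-I(a;z)$, it follows that
\[H(z\mid a^+)\ge H(m\mid a,a')\ge H(m)-2I(a;m)=H(z)-e(a).\]
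So $I(a^+;z)\le e(a)$, and by symmetry $I(a^+;z')\le e(a)$. Hence $e(a^+)\le2e(a)$. Also $H(a)-e(a)\le H(a\mid a')\le H(a^+)\le2H(z)$.

Put $a_0=y$ and $a_{j+1}=a_j^+$. Then $e(a_j)\le2^j\mE$ and $H(a_j)\ge H(y)-2^j\mE$. For some $1\le j\le J$ we have $H(a_{j+1})-H(a_j)\le2H(z)/J$. Take $a=a_j$, $e=e(a)$ and $\omega=a-a'$. Let $(\tilde a,\tilde a')$ be a copy of $(a,a')$ which is conditionally independent of all previous variables given $\omega$, and put $b=-\tilde a'$. Then $I(\omega;z)\le e\le\Theta$, and
\[H(b\mid\omega)=H(a\mid\omega)=H(a,a')-H(\omega)\ge2H(a)-H(\omega)-e\ge H(y)-\Theta .\]

Let $c=a+\tilde a'=\tilde a+a'$. By submodularity, $H(c)+H(c,a,a')\le H(c,a)+H(c,a')$. Here $H(c,a,a')=2H(a,a')-H(\omega)$, and each term on the right is at most $H(a)+H(a')$. So $H(c)\le H(\omega)+2e$. As $z+b=m-c$, we conclude from \eqref{eq:ci} that
\begin{align*}
H(z+b\mid\omega)-H(z\mid\omega)&=I(b;z+b\mid\omega)\le I(b;m,c\mid\omega)=H(c\mid m,\omega)-H(a\mid m,\omega)\\
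&\le H(c)-H(a\mid\omega)+2e\le2\big(H(\omega)-H(a)\big)+5e\le\Theta .\qedhere
\end{align*}
\end{proof}

\section{Slices of products of self-similar sets}\label{sec:slice}

In this section we prove Theorem \ref{thm:slice}. Fix the maps $\varphi_j$, a number $\beta\in(0,1]$ and $\eta\in(0,\frac12)$. Constants $C$ may depend on these data but never on $n$. Let $r_{\min}=\min_j|r_j|$, and let $\pi$ be the coding map from infinite words onto $K$.

A \emph{configuration} consists of a vector $\lambda\in\R^n$ with $r_{\min}<|\lambda_i|\le1$ and of random infinite words $\mathbf w_1,\dots,\mathbf w_n$ with an arbitrary joint law. For $t\ge0$ let $w_i$ be the shortest, possibly empty, prefix of $\mathbf w_i$ with $|\lambda_ir_{w_i}|\le e^{-t}$. Put
\[X=(\lambda_i\pi(\mathbf w_i))_{i\le n},\qquad\xi_t=(w_i)_{i\le n},\qquad X^t=(\lambda_i\varphi_{w_i}(0))_{i\le n}.\]
The possible values $w$ of $w_i$ have length at most $C(t+1)$, and they satisfy $\sum_w|r_w|^s=1$ and $|\lambda_ir_w|>r_{\min}e^{-t}$. Together with Definition \ref{def:sep}, this gives the following properties.
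\begin{enumerate}[(P1)]
\item $|X|,|X^t|\le C\sqrt n$ and $|X-X^t|\le Ce^{-t}\sqrt n$.
\item Each $w_i$ takes at most $Ce^{st}$ values, and $r_{w_i}$ takes at most $(t+2)^C$ values.
\item There is a constant $c_0>0$ such that, for $t\ge1$, distinct values of $w_i$ with the same ratio give values of $X_i^t$ at distance at least $e^{-c_0t}$.
\item Deleting the prefixes $\xi_t$ and putting $\lambda_i'=e^t\lambda_ir_{w_i}$ gives a new configuration, conditionally on any finitely valued variable that determines the ratios $r_{w_i}$. We call it the \emph{zoom at depth $t$} and mark its data by primes. We have $X=X^t+e^{-t}X'$, and $\xi_{t+u}$ is the concatenation of $\xi_t$ and $\xi'_u$.
\end{enumerate}

For a configuration and an orthogonal projection $P$ define
\[\Phi_t=H(\xi_t)-(1-\eta)H_t(PX)+(1-2\eta)\,t\rk P .\]
Maximizing the first two terms is an entropy analogue of computing the $L^q$ norms in \cite{Sh}, with $q=1/\eta$. The last term is chosen so that it pays to remove from $P$ any subspace along which $PX$ has full dimension.

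Let $\Lambda(t,\tau)$ be the supremum of $\Phi_t/n$ over all $n$, all configurations and all $\tau$-admissible $P$. It is nonincreasing in $\tau$ and lies between $0$ and $C(t+1)$. Put
\[\Lambda(t)=\lim_{\tau\to\infty}\Lambda(t,\tau),\qquad\Lambda=\limsup_{t\to\infty}\frac{\Lambda(t)}t .\]

\begin{prop}\label{prop:Lambda}
$\Lambda\le\max(s,\beta)$.
\end{prop}

The proof uses three lemmas. The first says that a nearly extremal configuration cannot be nearly invariant under a random translation of large entropy.

\begin{lem}\label{lem:noinv}
For every $\delta>0$ there are $C_\delta$ and $\tau_\delta$ with the following property. Consider a configuration, a $\tau_\delta$-admissible $P$ and $T\ge0$, and put $z=\lfloor e^TPX^T\rfloor$. For every finitely valued random vector $y$ in $\Z^n$, coupled with $z$ in any way,
\[\Phi_T\le(\Lambda+\delta)nT-\frac\eta2H(y)+C_\delta\big(n+I(y;z)+I(y;y+z)\big).\]
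\end{lem}

\begin{proof}
Let $P$ be $\tau$-admissible with range $V$, let $Z=PX$, and let $L=\log R$ be as in Section \ref{sec:inv}. Fix $u\ge0$ and a projection $Q$ onto a subspace of $V$. Put $\tilde Z=Z+e^{-u}QG$ and $c(Q)=H_{u+L}(\tilde Z)-H_{u+L}(Z)\ge0$. By Lemma \ref{lem:calc}(b),(d) and (P1),
\[H_{u+L}(Z)-H_u(Z)\ge H_{u+L}(\tilde Z)-H_u(\tilde Z)-c(Q)\ge H_{u+L}(\tilde Z\mid\xi_u)-Cn-c(Q).\]
The noise $RQG+N$ has covariance $\mathrm{Id}+R^2Q$. A linear change of variables and Lemma \ref{lem:calc}(c) give
\begin{align*}
H_{u+L}(\tilde Z\mid\xi_u)&=\tfrac12\log(1+R^2)\rk Q+H_{u+L}\big((\mathrm{Id}+R^2Q)^{-1/2}Z\mid\xi_u\big)\\
&\ge L\rk Q+H_L\big((P-Q)X'\mid\xi_u\big),
\end{align*}
where $X'$ is the zoom at depth $u$. Also $H(\xi_{u+L})-H(\xi_u)=H(\xi'_L\mid\xi_u)$, and $P-Q$ is $\tau$-admissible. Therefore
\[\Phi_{u+L}-\Phi_u\le n\Lambda(L,\tau)+Cn-\big(\eta L\rk Q-c(Q)\big).\]
Optimizing over $Q$ replaces the last bracket by $\sat_u(Z,V)$.

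Integrate this over $u\in[0,T]$. The left side gives at least $L\Phi_T-C_Ln$, because $\Phi_u\ge\Phi_T-Ln$ on $[T,T+L]$ and $\Phi_u\le CLn$ on $[0,L]$. By Theorem \ref{thm:inv}, every $V$-valued $B$ independent of the configuration satisfies
\begin{equation}\label{eq:indep}
\Phi_T\le\frac{\Lambda(L,\tau)+C\log L}L\,nT-\frac\eta2\big(H_T(B)-H_0(B)\big)+C_L\big(n+H_T(Z+B)-H_T(Z)\big).
\end{equation}

Now take $(\omega,b)$ and $\Theta$ from Lemma \ref{lem:bsg}, with $(\omega,b)$ conditionally independent of the configuration given $z$. Then $B=e^{-T}Pb$ is conditionally independent of the configuration given $\omega$. The values of $b$ are differences of values of $z$, so $|b-Pb|\le2\sqrt n$ and $|B|\le C\sqrt n$. By (P1) and Lemma \ref{lem:calc}(d),(e),
\[H_T(B\mid\omega)-H_0(B\mid\omega)\ge H(y)-\Theta-Cn,\qquad H_T(Z+B\mid\omega)-H_T(Z\mid\omega)\le\Theta+Cn .\]
Conditioning on $\omega$ lowers $\Phi_T$ on average by at most $I(\omega;\xi_T)=I(\omega;z)\le\Theta$. Apply \eqref{eq:indep} conditionally on $\omega$ and average. Since $H(z)\le Cn(T+1)$, we get
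\[\Phi_T\le\frac{\Lambda(L,\tau)+C\log L}L\,nT-\frac\eta2H(y)+C_L\Big(n+\frac{nT}J+2^J\big(I(y;z)+I(y;y+z)\big)\Big).\]
Choose $L$ so that $\Lambda(L)+1+C\log L\le(\Lambda+\delta/2)L$. Then choose $\tau_\delta$ with $\Lambda(L,\tau_\delta)\le\Lambda(L)+1$, and $J\ge2C_L/\delta$.
\end{proof}

The second lemma shows that, in a nearly extremal configuration, the prefixes supply a translation under which the zoom is nearly invariant.

\begin{lem}\label{lem:split}
Consider a configuration, a projection $P$, and numbers $k\ge2$ and $T\ge0$. Let $\zeta$ consist of $\lfloor e^kPX^k\rfloor$ and the ratios of the words in $\xi_k$. Let $\Phi'_T$ be the functional of the zoom at depth $k$ conditioned on $\zeta$, averaged over $\zeta$. Put $y=\lfloor e^{k+T}PX^k\rfloor$ and $z=\lfloor e^TP(X')^T\rfloor$. Then
\begin{gather}
\Phi_{k+T}\le\Phi_k+\Phi'_T-\eta\big(I(y;z\mid\zeta)+I(y;y+z\mid\zeta)\big)+Cn,\label{eq:split}\\
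H_{k+T}(PX^k)\le H_k(PX)+H(y\mid\zeta)+Cn\log k.\label{eq:hidden}
\end{gather}
\end{lem}

\begin{proof}
Write $I_1=I(y;z\mid\zeta)$ and $I_2=I(y;y+z\mid\zeta)$. The variables $\zeta$ and $y$ are functions of $\xi_k$, and $z$ is a function of $(\zeta,\xi'_T)$. Hence
\[H(\xi_{k+T})-H(\xi_k)=H(\xi_T'\mid\zeta)-I(\xi_k;\xi_T'\mid\zeta)\le H(\xi'_T\mid\zeta)-I_1 .\]
By (P1) and (P4), $|e^{k+T}PX-y-z|\le C\sqrt n$ and $H_k(PX\mid\zeta)\le Cn$. So Lemma \ref{lem:calc}(b),(e) gives
\begin{align*}
H_{k+T}(PX)-H_k(PX)&\ge H(y+z\mid\zeta)-Cn=H(z\mid\zeta)+I_2-I_1-Cn\\
&\ge H_T(PX'\mid\zeta)+I_2-I_1-Cn .
\end{align*}
Thus $\Phi_{k+T}\le\Phi_k+\Phi'_T-\eta I_1-(1-\eta)I_2+Cn$, which implies \eqref{eq:split}. By (P1), (P2) and Lemma \ref{lem:calc}(e) we have $H(\zeta)\le H_k(PX)+Cn\log k$. Since $H(y)\le H(\zeta)+H(y\mid\zeta)$, this gives \eqref{eq:hidden}.
\end{proof}

The third lemma bounds the information about the prefixes that remains hidden at a much finer scale. It is the only step that uses separation or the inequality defining admissibility.

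\begin{lem}\label{lem:predict}
Let $2\le k\le t$, let $P$ be $t$-admissible and put $\vartheta=\rk P/(\beta n)$. Then $\vartheta\le1+Ck/t$, and every configuration satisfies
\[H(\xi_k)-H_t(PX^k)\le nk\big(s(1-\vartheta)+Ck/t\big)+Cn\log k .\]
\end{lem}

\begin{proof}
Put $\Sigma=\mathrm{Id}-P+e^{-2t}\mathrm{Id}$. Apply Gram--Schmidt orthogonalization, without normalization, to the standard basis in the inner product $\langle\Sigma\,\cdot,\cdot\rangle$. This gives vectors $p_i$ whose $i$-th coordinate is $1$ and whose later coordinates vanish. The numbers $\alpha_i=\langle\Sigma p_i,p_i\rangle^{1/2}$ satisfy
\[\sum_i\log\frac1{\alpha_i}=-\frac12\log\det\Sigma\ge t\rk P-n,\qquad\log\frac1{\alpha_i}\le\beta t+1,\]
the latter by admissibility. Call $i$ \emph{good} if $\alpha_i\le e^{-(c_0+1)k}$, and let $g$ be the number of good indices. Then $t\rk P-n\le g(\beta t+1)+n(c_0+1)k$, so
\begin{equation}\label{eq:good}
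n\ge g\ge n(\vartheta-Ck/t).
\end{equation}

Let $O=PX^k+e^{-t}N$, so that $H(\xi_k)-H_t(PX^k)=H(\xi_k\mid O)$. Put $W=X^k-O=(\mathrm{Id}-P)X^k-e^{-t}N$. The vectors $\Sigma^{1/2}p_i/\alpha_i$ form an orthonormal basis. Hence
\[\sum_i\alpha_i^{-2}\,\E\langle p_i,W\rangle^2=\E\langle\Sigma^{-1}W,W\rangle\le\E|X^k|^2+n\le Cn .\]
The coordinate $X_i^k$ differs by $\langle p_i,W\rangle$ from a linear function of $O$ and $X_1^k,\dots,X_{i-1}^k$. By (P3), the word $w_i$ can therefore be recovered from $O$, the earlier words and the ratio $r_{w_i}$, unless $|\langle p_i,W\rangle|\ge\frac12e^{-c_0k}$. By Chebyshev's inequality, the probabilities of these failures sum to at most $Cne^{-2k}$ over the good indices.

Expand $H(\xi_k\mid O)$ by the chain rule. By Fano's inequality and (P2), the good indices contribute at most $Cn\log k$ in total. Each of the other $n-g$ indices contributes at most $sk+C$. The lemma follows from \eqref{eq:good}.
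\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Lambda}]
Fix $D\ge1$ and put $\delta=\eta D^{-2}$. Let $t\to\infty$ along a sequence on which $\Lambda(t)/t\to\Lambda$, and write $t=k+T$ with $T=Dk$. For each $t$ choose $\tau\ge\max(t,\tau_\delta)$ so large that $\Lambda(k,\tau)\le\Lambda(k)+1$ and $\Lambda(T,\tau)\le\Lambda(T)+1$. Then choose $n$, a configuration and a $\tau$-admissible $P$ with $\Phi_t\ge n(\Lambda(t)-1)$. In the notation of Lemma \ref{lem:split},
\[\Phi_{k+T}\ge\Lambda n(k+T)-o(nk),\qquad\Phi_k\le\Lambda nk+o(nk),\qquad\Phi_T'\le\Lambda nT+o(nk).\]
So \eqref{eq:split} forces
\[\Phi_k=\Lambda nk+o(nk),\qquad\Phi'_T=\Lambda nT+o(nk),\qquad I(y;z\mid\zeta)+I(y;y+z\mid\zeta)=o(nk).\]

Apply Lemma \ref{lem:noinv} to the zoom conditioned on $\zeta$, and average. This gives $\frac\eta2H(y\mid\zeta)\le\delta nT+o(nk)$, that is, $H(y\mid\zeta)\le2nk/D+o(nk)$. By \eqref{eq:hidden} and Lemma \ref{lem:predict},
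\[H(\xi_k)-H_k(PX)\le nk\big(s(1-\vartheta)+C/D+o(1)\big),\qquad0\le\vartheta\le1+C/D .\]
Now $\Phi_k=\eta H(\xi_k)+(1-\eta)(H(\xi_k)-H_k(PX))+(1-2\eta)\beta\vartheta nk$, and $H(\xi_k)\le n(sk+C)$. Hence
\[\Lambda\le\eta s+(1-\eta)\big(s(1-\vartheta)+\beta\vartheta\big)+C/D+o(1)\le\max(s,\beta)+C/D+o(1).\]
The constants $C$ do not depend on $D$, and $D$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slice}]
Take $\eta<\min(\delta/4,1/2)$. Using a Borel section of $\pi$, represent $X$ by a configuration with $\lambda=(1,\dots,1)$. By (P1) and Lemma \ref{lem:calc}(d), $H_t(X)\le H(\xi_t)+Cn$. For $\tau$-admissible $P$ it follows that
\[H_t(X)-H_t(PX)\le\Phi_t-(1-2\eta)t\rk P+Cn\le n\Lambda(t,\tau)-t\rk P+2\eta nt+Cn .\]
By Proposition \ref{prop:Lambda}, for every large $t$ there is $\tau\ge t$ with $\Lambda(t,\tau)+C\le(\max(s,\beta)+\delta/2)t$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

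The loss $(s-\beta)_+$ in Corollary \ref{cor:filter} occurs for every $K$ and $a$. Indeed, independent samples from the natural self-similar measure on $K$ form a process of dimension $s$ \cite{H14}, while $\overline d(a*X)\le\beta$ by Theorem \ref{thm:GK}. Equality cannot always hold in Corollary \ref{cor:up}, since $\mS_{K,E}$ is empty if $K\subset(0,\infty)$ and $0\notin E$. The bound is nevertheless almost attained for suitable digit sets in a large base.

\begin{prop}\label{prop:sharp}
Let $p,q$ be integers with $3\le2q+1\le p$. Let $K=\{\sum_{j\ge1}d_jp^{-j}:d_j\in\Z,\ |d_j|\le q\}$ and $s=\log(2q+1)/\log p$. For every closed symmetric $E\subset\T$ there is a process $W$ with paths in $\mS_{K,E}$ such that
\[s+|E|-1-\frac{\log4}{\log p}\le\underline d(W)\le\lm(\mS_{K,E})\le\um(\mS_{K,E})\le(s+|E|-1)_+ .\]
\end{prop}

\begin{proof}
The open set condition holds, so only the first inequality needs proof. Let $\xi^1,\xi^2,\dots$ be processes whose entries are all independent and uniform on $\{0,\dots,q\}$. Put $X=\sum_jp^{-j}\xi^j$, $\psi=1_{\T\setminus E}$ and $Y=\psi X$. Let $X^*$ be a conditionally independent copy of $X$ given $Y$. Then $W=X-X^*$ is stationary and $K$-valued, and $\psi W=0$. So its paths lie in $\mS_{K,E}$.

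Write $h(\,\cdot\mid\cdot\,)$ for the entropy rate conditioned on an entire process, and put $\gamma=h(\xi^1\mid Y)$. We have $pY=\psi\xi^1+Y'$, where $Y'$ is built from $\xi^2,\xi^3,\dots$ in the same way as $Y$ is built from $\xi^1,\xi^2,\dots$. Iterating this identity and using the chain rule, we get
\[h(\xi^1,\dots,\xi^k\mid X^*)=h(\xi^1,\dots,\xi^k\mid Y)=k\gamma .\]
Given $X^*$, the value $\lfloor p^kW_i\rfloor$ leaves at most two possibilities for the first $k$ digits of $X_i$. Therefore $\underline d(W)\ge\gamma/\log p$.

Given $\xi^1$, the value $\lfloor p^{k+1}Y_i\rfloor$ leaves at most two possibilities for $\lfloor p^kY'_i\rfloor$. So the chain rule gives
\[h_{(k+1)\log p}(Y)+h\big(\xi^1\mid\lfloor p^{k+1}Y\rfloor\big)\ge\log(q+1)+h_{k\log p}(Y)-\log2 .\]
Conditional entropy rates are infima over the block length, so martingale convergence shows that the second term on the left decreases to $\gamma$. Summing over $k$ and using Theorem \ref{thm:GK}, we obtain $(1-|E|)\log p+\gamma\ge\log\frac{q+1}2\ge s\log p-\log4$.
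\end{proof}

As $p\to\infty$, the dimensions $s$ in Proposition \ref{prop:sharp} become dense in $[0,1]$ and the error term vanishes. So $(s+b-1)_+$ is the least continuous function of $(s,b)$ for which Corollary \ref{cor:up} holds. We have not determined the exact dimension of $\mS_{K,E}$ for a fixed $K$ when $s+|E|>1$.

\begin{problem}
Let $K$ be the middle-third Cantor set and let $E$ be an arc centred at $0$ with $\dim K+|E|>1$. Is the metric mean dimension of $\mS_{K,E}$ equal to $\dim K+|E|-1$?
\end{problem}

\end{document}
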